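# Isotonic $L_1$ Regression in $o(n\log n)$ Time and Sublinear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best monotone approximation of $n$ numbers in the weighted $L_1$ norm is known to be computable in $O(n\log n)$ time and $O(n)$ space. We lower both bounds at once, with read-only input and write-only output. For every fixed $\varepsilon>0$ and arbitrary positive weights, a deterministic algorithm takes $O(n\log\log n)$ time with $O(n^\varepsilon)$ words of workspace. If the ratio of the largest to the smallest weight is polynomial in $n$, a Las Vegas algorithm takes $O(n)$ expected time with the same workspace. A lower bound of Chan implies that comparison-based algorithms cannot reach linear expected time with $n^{o(1)}$ bits, even for unit weights. Our trade-off extends down to $O(\log^6 n)$ words, where the deterministic running time is still $o(n\log n)$.

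**Keywords and phrases** Isotonic regression, time-space trade-offs, read-only memory, prune-and-search, random sampling

## 1 Problem Statement: Weighted Isotonic $L_1$ Regression with Limited Workspace

We are given numbers $a_1,\dots,a_n$ and weights $w_1,\dots,w_n>0$, and we look for $z_1\le\dots\le z_n$ that minimize

$$\sum_{i=1}^n w_i\,|z_i-a_i|. \tag{1}$$

Rote [13, Theorem 2] solves this problem in $O(n\log n)$ time and $O(n)$ space with a priority queue. The same running time had been reached by other methods [2, 14]. Section 12 discusses earlier work.

We assume random access to a read-only input. The values $z_1,\dots,z_n$ are written, in this order, to a write-only stream. A word of workspace holds one index or one number, and arithmetic has unit cost. The $a_i$ are only compared with each other.

The deterministic algorithm only adds, subtracts and compares weights. The randomized algorithm also multiplies them by integers and draws uniform random numbers from given ranges. For integer weights of size $n^{O(1)}$, random integers suffice, and every word has $O(\log n)$ bits.

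We write $U=\max_i w_i/\min_i w_i$. Logarithms without a base are binary.

## 2 Our Algorithms

With $O(S)$ words of workspace, where $\log^6 n\le S\le n$, we obtain the following running times (Theorem 11). Both algorithms always return an exact optimum.

| | general $S$ | $S=n^\varepsilon$, $\varepsilon$ fixed |
|---|---|---|
| deterministic, any positive weights | $O(n\log_S n\cdot\log\log S)$ | $O(n\log\log n)$ |
| randomized, expected time | $O(n\log_S n\cdot(1+\log_S U))$ | $O(n)$ if $U\le n^{O(1)}$ |

One scan of the input finds the position where the optimal solution crosses a given threshold. We divide the problem at many thresholds simultaneously, until the parts fit into memory. The obvious method for $K$ thresholds spends $\log K$ steps per element, and this adds up to $n\log n$ for every choice of $K$. We therefore arrange that only a small fraction of the elements has to be located among all the thresholds.

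Sections 3 and 4 set up the framework, and Section 5 treats the parts that fit into memory. Sections 6–8 contain the division procedures, which are the core of the paper.

## 3 The Threshold Setup

We call $a_i$ the *key* of element $i$. Equal keys are ordered by index, so all keys are distinct. A *threshold* is a symbol $a_i^-$ or $a_i^+$ that lies immediately below or above a key.

Our subproblems are slightly more general than the input. A *list* is a sequence of entries $(a_i,w_i,d_i)$, $i=1,\dots,n$. An entry is *live* if $w_i>0$. An entry with $w_i=0$ is *constant* and needs no key. For a threshold $t$ we define *increments* and their partial sums:

$$\sigma_i(t)=\begin{cases}d_i+w_i&\text{if }a_i>t,\\ d_i-w_i&\text{if }a_i<t,\end{cases}\qquad P_t(j)=\sum_{i=1}^j\sigma_i(t)\quad(0\le j\le n).$$

The input is the list with $d_i=-\eta$, where $\eta>0$ is infinitesimal. It is implemented by storing numbers as lexicographically ordered pairs. Its purpose is to make the values $P_t(j)$, for fixed $t$, distinct in the input and in all lists derived from it. The *cut* $c(t)$ is the position $j$ that minimizes $P_t(j)$.

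▶ **Lemma 1.**

(a) *For $t<t'$ and $j<j'$,*

$$\bigl(P_t(j')-P_t(j)\bigr)+\bigl(P_{t'}(j)-P_{t'}(j')\bigr)=2\sum_{j<i\le j',\ t<a_i<t'}w_i. \tag{2}$$

(b) *The function $c$ is nondecreasing. There is a unique sequence $z_1\le\dots\le z_n$ of live keys and values $\pm\infty$, the* solution *of the list, such that for all thresholds $t$,*

$$z_i<t\iff i\le c(t). \tag{3}$$

(c) *The solution of the input list minimizes (1).*

**Proof.** (a) The difference $\sigma_i(t)-\sigma_i(t')$ is $2w_i$ if $t<a_i<t'$, and it is zero otherwise.

(b) If $t<t'$ and $j=c(t')<j'=c(t)$, both terms on the left of (2) are negative, which is impossible. Moreover, $c(t)$ changes only when $t$ passes a live key. Hence (3) defines $z$.

(c) The $z_i$ are finite, because the cut is $0$ below all keys and $n$ above all keys. Take any $x_1\le\dots\le x_n$, and let $j(\tau)$ be the number of $x_i$ below the real number $\tau$. The numbers $\tau$ that separate $x_i$ from $a_i$ form an interval of length $|x_i-a_i|$. With $\eta=0$, this gives

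$$\sum_i w_i|x_i-a_i|=\int_{-\infty}^{\infty}\Bigl(P_\tau(j(\tau))+\sum_{a_i<\tau}w_i\Bigr)\,d\tau. \tag{4}$$

By (3), the choice $x=z$ minimizes the integrand for almost all $\tau$. ◀

We will use a *mirror symmetry*: reverse the order of the entries and negate all keys and all $d_i$. The new partial sum at position $n-j$ and threshold $-t$ is $P_t(j)-P_t(n)$. Thus the solution is reversed and negated.

## 4 Shortening a List

To *freeze* entry $i$ *high* is to replace it by the constant $d_i+w_i$. To freeze it *low* is to replace it by $d_i-w_i$. If only the thresholds in some range are of interest, we may freeze the keys above this range high and those below it low. There is a second occasion for freezing.

▶ **Lemma 2.** *If $z_i<a_i$, freezing entry $i$ high changes no cut. If $z_i>a_i$, freezing it low changes no cut.*

**Proof.** By symmetry, assume $z_i<a_i$. For $t<a_i$ nothing changes, and $c(a_i^-)\ge i$. For $t>a_i$, the old and the new cut are therefore both at least $i$, by Lemma 1b. On the positions $j\ge i$, the function $P_t$ changes only by a constant. ◀

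Consider a maximal stretch of consecutive constant entries. Among the positions that it spans, only the one with the smallest partial sum can be a cut, and this position does not depend on $t$. We merge the entries of the stretch before this position into one constant, and likewise those after it. Doing so for all stretches is called *condensing*.

A condensed list with $m$ live entries has at most $3m+2$ entries, and it is built in one scan with $O(m+1)$ words. Each new entry remembers which range of old entries it represents. These old entries all have the same solution value, namely that of the new entry.

## 5 Lists That Fit into Memory

For the base case of our recursion we use prune-and-search, with a monotone sequence in the role of the pivot. We first show how to compare the unknown solution with such a sequence.

▶ **Lemma 3.** *Given a list of $n$ entries and thresholds $q_1\le\dots\le q_n$, we can decide for all $k$ whether $z_k<q_k$, in $O(n)$ total time.*

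**Proof.** Call $k$ *closing* if $k$ minimizes $P_{q_k}$ on $[0,k]$. Call it *opening* if $k-1$ minimizes $P_{q_k}$ on $[k-1,n]$.

*Step 1: finding the closing and opening indices.* Algorithm 1 keeps a shortened copy $L$ of the first $k$ entries. To *advance* means to increase $k$ and append entry $k$ to $L$, or to stop if $k=n$.

**Algorithm 1:** Finding the closing indices.
```
k := 1;  L := (entry 1);
loop                                          // one phase
    freeze low all keys of L below q_k;  condense L;
    s := number of live entries of L;
    if s ≤ 1 then classify k by inspecting L;  advance;
    else
        τ := threshold just above the ⌊s/2⌋-th smallest live key of L;
        while q_k ≤ τ and the cut of L at τ is not k do
            report that k is not closing;  advance;
        if q_k ≤ τ then freeze high all keys of L above τ;
```

The invariant is as follows. For all $t\ge q_k$ and $k'\ge k$, the list $L$ followed by the entries $k+1,\dots,k'$ has the same cut at $t$ as the original entries $1,\dots,k'$.

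Freezing low and condensing clearly preserve this. When we freeze high, the cut of $L$ at $\tau$ is $k$. In every extension of $L$, the cut at $\tau$ is then at least $k$, so Lemma 2 applies to the keys of $L$ above $\tau$. The reports in the while-loop are correct by Lemma 1b.

The threshold $\tau$ is found in $O(s)$ time [4]. After one scan of $L$, the quantity $P_\tau(k)-\min_{j\le k}P_\tau(j)$ is maintained in constant time per advance. Thus a phase, together with the first line of the next phase, takes $O(s+1)$ time plus constant time per advance.

A phase with $s\le1$ advances. A phase with $s\ge2$, unless it is the last, causes at least $\lfloor s/2\rfloor$ entries to be frozen: either those above $\tau$, or those below $\tau$ at the start of the next phase. The total time is therefore $O(n)$. The opening indices are found by mirror symmetry.

*Step 2: splitting into sections.* Say that $k$ is *below* if $z_k<q_k$, and *above* otherwise. By (3), a closing index is below and an opening index is above. Conversely, suppose that $k$ is below and $k+1$ is above. Then $c(q_k)\ge k\ge c(q_{k+1})$, so both cuts equal $k$. Hence $k$ is closing and $k+1$ is opening.

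We thus know all changes from below to above, and we split the list into sections there. Within a section, the indices that are above precede those that are below. For an index $k$ in the section $(k_0,k_1]$, monotonicity gives $k_0\le c(q_k)\le k_1$. So this cut can be computed from the section alone.

*Step 3: searching in a section.* We maintain the range of undecided indices. We also maintain a condensed copy of the section, in which all keys outside the range of the undecided thresholds are frozen. The *items* are the live keys and the distinct undecided thresholds.

Let $x$ be the median item, and let $q$ be the largest undecided threshold with $q\le x$. A scan of the copy finds $c(q)$, which decides all indices with threshold $q$. If the last of them is below, then so are all later indices, and all items $\ge x$ disappear. Otherwise all earlier indices are above, and all items $\le x$ disappear. The costs form a geometric series, so the time is linear in the length of the section. ◀

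For the pivot we take the *unweighted* regression of the keys. We obtain it by running Rote's unweighted algorithm [13, Section 9] offline, with the following theorem of Berendsohn, Gorbachev and Kozma [3, Theorem 1.1]:

> Given a sequence of insertions and delete-min operations on an initially empty heap with distinct keys, the set of elements that remain at the end can be computed by a deterministic comparison-based algorithm in linear time.

▶ **Lemma 4.** *Given keys $a_1,\dots,a_m$, we can find values $p_1\le\dots\le p_m$ among them in $O(m)$ time with the following property. For every nondecreasing sequence $z$, at least $m/2$ indices $k$ satisfy*

$$z_k=p_k\quad\text{or}\quad z_k<p_k\le a_k\quad\text{or}\quad a_k\le p_k<z_k. \tag{5}$$

**Proof.** For $k=1,\dots,m$, step $k$ inserts two copies of $a_k$ into a heap and deletes the maximum, with ties broken in a fixed way. By the quoted theorem, we can compute for every $k$ the number $e_k\in\{0,1,2\}$ of copies of $a_k$ that are ever deleted.

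The number $E_k=e_1+\dots+e_k-k$ counts the copies that are in the heap after step $k$ and are deleted later. So $E_k\ge0$ and $E_m=0$. We split the sequence into segments after each $k$ with $E_k=0$. On the segment that ends at $k$, all $p_i$ get the same value $p$: the largest key among $a_1,\dots,a_k$ that has a surviving copy. This is the heap maximum after step $k$. The $p_i$ are nondecreasing.

We claim that every step $j$ of the segment deletes a key $\ge p$. This is clear for $j=k$. For $j<k$ we have $E_j>0$, so some copy that is left in the heap by step $j$ is deleted in one of the steps $j+1,\dots,k$. The claim follows by backward induction.

A deleted copy of an element of the segment is deleted during the segment, because $E_k=0$. Thus $e_i\ge1$ implies $a_i\ge p$. By the definition of $p$, $e_i\le1$ implies $a_i\le p$.

The indices of the segment with $z_i<p$ form a prefix. On a prefix, $e_i$ is at least $1$ on average, so at least half of these indices have $a_i\ge p$. The indices with $z_i>p$ form a suffix. There, $e_i$ is at most $1$ on average, so at least half of them have $a_i\le p$. All other indices have $z_i=p$. ◀

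▶ **Proposition 5.** *The solution of a list of $n$ entries can be computed deterministically with $O(n)$ time and $O(n)$ words.*

**Proof.** Condense the list, and let $m$ be the number of live entries. The case $m=0$ is trivial. Otherwise, apply Lemma 4 to the live keys, and extend $p$ monotonically to the constant entries. Lemma 3, applied to the thresholds $p_k^-$ and to the thresholds $p_k^+$, tells us for every $k$ whether $z_k<p_k$, $z_k=p_k$ or $z_k>p_k$.

The live entries in the second and third case of (5) are frozen by Lemma 2. The entries with $z_k=p_k$ are finished, and their removal splits the list into pieces.

Consider a piece between finished entries with values $x\le y$, where we use $-\infty$ and $+\infty$ at the ends of the list. For $x<t<y$, the cut $c(t)$ lies within the piece or on its boundary, so it is also the cut of the piece. We may therefore solve the piece recursively and clip its solution to $[x,y]$.

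After the initial condensing, the work is $O(m)$. This includes condensing the pieces and treating those without live entries. The pieces together have at most $m/2$ live entries, so the total is linear. ◀

## 6 Two Subroutines for Long Blocks

A *block* is a range of consecutive input elements. Its *summary* at $t$ consists of the sum of its increments, its smallest partial sum (possibly the empty sum), and the position of that minimum. The summaries of two adjacent blocks are combined in constant time.

▶ **Lemma 6.** *Let $t_1<\dots<t_k$ be thresholds, and consider a block of length $b$ that has $\mu$ keys between $t_1$ and $t_k$. Its summaries at all $k$ thresholds can be computed in $O(b+k+\mu\log k)$ time with $O(k\log 2k)$ words.*

**Proof.** We scan the block, freezing the other keys and condensing as we go. We stop after every $k$ live entries to process the current batch.

To process a batch, we split the thresholds into a lower and an upper half. For each half, we make a copy in which the keys outside its range are frozen, condense it, and recurse. For a single threshold, at most two constants remain, and they give the summary. A key stays live in at most one half, so a batch with $\mu'$ live entries costs $O(k+\mu'\log k)$.

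The $k$ summaries of the batch are then combined with those of the preceding batches. There are at most $\mu/k+1$ batches. ◀

The second subroutine is the sampling scheme of Munro and Paterson [12], with buffers that grow from level to level in the manner of [11].

▶ **Lemma 7.** *Let $2\le\Delta\le\mu$ be integers. In one pass over $\mu$ keys, we can find at most $\Delta$ thresholds that divide them into groups of at most $4\mu/\Delta$ keys. This takes $O(\mu\log\Delta)$ time and $O(\Delta\log^3\mu)$ words.*

**Proof.** Level $h\ge0$ has a buffer for $b_h=2\Delta(h+1)^2$ keys, each of which counts with multiplicity $2^h$. The keys enter at level $0$. A full buffer is sorted and emptied, and every second key moves up one level. At most $\mu/2^h$ keys reach level $h$, so the time is $O(\sum_h\mu2^{-h}\log b_h)=O(\mu\log\Delta)$.

Emptying a buffer at level $h$ changes the total multiplicity below any threshold by at most $2^h$. This happens at most $\mu/(2^hb_h)$ times. The accumulated error is at most $\sum_h\mu/b_h<\mu/\Delta$.

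At the end, $O(\min\{\mu,\Delta\log^3\mu\})$ keys remain. Sorting them takes $O(\mu\log\Delta)$ time, as one sees by distinguishing $\mu\le\Delta^2$ from $\mu>\Delta^2$. Their multiplicities are at most $\mu/\Delta$, because level $h\ge1$ is reached only if $2^{h-1}b_{h-1}\le\mu$.

We go through the sorted keys and place a threshold whenever the multiplicity collected since the previous threshold reaches $\mu/\Delta$. Each group has multiplicity at most $2\mu/\Delta$, and hence it contains at most $4\mu/\Delta$ of the original keys. ◀

## 7 Dividing a Box Deterministically

From now on, cuts refer to the input list. We set $K=\lceil S^{1/6}\rceil\ge\log n$, and we may assume that $n$, and hence $K$, exceeds a suitable constant.

A *box* consists of two thresholds $u<v$ together with their cuts $\lambda=c(u)<\rho=c(v)$. Its *length* is $N=\rho-\lambda$. Element $i$ is *active* if $\lambda<i\le\rho$ and $u<a_i<v$. We denote the number of active elements by $m$.

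For $u\le t\le v$, the cut $c(t)$ is the minimizer of $P_t$ on $[\lambda,\rho]$. We *divide* a box by computing the cuts of some thresholds in this range. Consecutive thresholds with different cuts then form smaller boxes. A box is *large* if $m>K^6$, and it is *sparse* if $m\le12N/\log K$.

▶ **Lemma 8.** *A large sparse box can be divided into at most $K+1$ boxes with at most $4m/K$ active elements each, in $O(N)$ time and with $O(K^6)$ words.*

**Proof.** Apply Lemma 7 with $\Delta=K$ to the active keys. Then apply Lemma 6 to the resulting thresholds, with the whole box as one block. The time is $O(N+m\log K)=O(N)$. ◀

For other boxes, we perform a binary search over the thresholds and prepare each block for the few thresholds that it is likely to meet. If the preparation turns out to be insufficient, only few keys of the block are still relevant, and we can afford to locate them all.

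▶ **Lemma 9.** *A large box can be divided deterministically into $O(K\log K)$ boxes, each of which is sparse or has length at most $\lceil N/K\rceil$. This takes $O(N\log\log K)$ time and $O(K^6)$ words.*

**Proof.** Let $b=\lceil N/K\rceil$ and $\Delta=\lceil\log K\rceil$. We partition $(\lambda,\rho]$ into $K$ blocks of length $b$ or $b-1$.

*Preparation.* For each block $B$, Lemma 7 gives at most $\Delta$ thresholds, the *own* thresholds of $B$, with at most $4|B|/\Delta$ keys of $B$ in each group. We store all own thresholds that lie strictly between $u$ and $v$ in one balanced binary search tree. It has depth $O(\log K)$.

Every node $x$, including the external leaves, corresponds to an interval $(u_x,v_x)$, and the root corresponds to $(u,v)$. An internal node splits its interval at its threshold $t_x$.

For each block, we compute the summaries at its own thresholds in the tree and at all their ancestors. These are $O(\log^2K)$ thresholds per block. By Lemmas 6 and 7, the time so far is $O(N\log\log K)$.

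*Traversal.* We descend from the root. When we reach $x$, we know its range of positions $I_x=(c(u_x),c(v_x)]$. If $x$ is a leaf or $|I_x|\le b$, we stop and report the box, unless $I_x$ is empty.

Otherwise we *expand* $x$. We combine the summaries at $t_x$ of all blocks that meet $I_x$. The position of the minimum is $c(t_x)$, and we continue with both children. There are at most $K\Delta$ expansions, and combining takes $O(K)$ time in each.

*Missing summaries.* Suppose that the summary of $B$ at $t_x$ is needed but has not been computed. Then no own threshold of $B$ lies in the subtree of $x$. Hence $B$ has at most $4|B|/\Delta$ keys between $u_x$ and $v_x$. We *repair* $B$ by computing and storing its summaries at all thresholds in the subtree of $x$. By Lemma 6, this takes time

$$O\Bigl(|B|+K\Delta+\frac{|B|}{\Delta}\log(K\Delta)\Bigr)=O(|B|).$$

Each block is repaired at most twice. Indeed, an expanded node has $|I_x|>b$, so if $I_x$ meets $B$, it contains the first or the last element of $B$. The nodes whose ranges contain a fixed element lie on one path from the root. A repair at one node of this path serves all later nodes of the path. All repairs together thus take $O(N)$ time.

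*The resulting boxes.* A reported box of length $N'>b$ comes from a leaf, so no own threshold lies strictly inside its interval. The blocks that meet it have total length at most $N'+2b\le3N'$. Therefore it has at most $12N'/\Delta$ active elements, and it is sparse.

The stored summaries take $O(K^2\Delta)$ words, and the subroutines also stay within $O(K^6)$ words. ◀

## 8 Dividing a Box by Sampling

A random sample gives approximate values of $P_t$. This does not locate the cut, because positions that are far apart may be almost equally good. However, by (2), if two positions are almost optimal for two thresholds, then the rectangle that they span contains little weight. Only the keys in such rectangles need further attention.

▶ **Lemma 10.** *A large box can be divided into at most $K+1$ boxes with at most $m/\sqrt K$ active elements each, in expected time $O(N(1+\log_KU))$ and with $O(K^6)$ words. The result is always correct.*

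**Proof.** We describe one attempt. Attempts are repeated until one succeeds.

*Thresholds.* We draw $K$ active elements uniformly and independently. Let $t_1<\dots<t_k$ be the distinct thresholds just above their keys. We abbreviate $P_{t_s}$ to $P_s$, and $c(t_s)$ to $c_s$.

For the analysis, arrange the sorted active keys into consecutive groups of $g=\lfloor m/(2\sqrt K)\rfloor\ge m/(3\sqrt K)$ keys. Any range of more than $m/\sqrt K$ consecutive active keys contains a full group. The probability that some full group is missed by the sample is at most $3\sqrt K\,e^{-\sqrt K/3}<1/4$. Outside this event, the thresholds leave at most $m/\sqrt K$ active keys in each interval.

*Windows and open elements.* We maintain windows $[\alpha_s,\beta_s]$ that are meant to contain the cuts $c_s$. Initially, all windows are $[\lambda,\rho]$. Windows only shrink, and both $\alpha_s$ and $\beta_s$ are nondecreasing in $s$.

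Element $i$ *belongs* to $t_s$ if $\alpha_s<i\le\beta_s$. The thresholds to which it belongs are consecutive. We call $i$ *open* if its key lies between the smallest and the largest of them. A scan recognizes the open elements with two key comparisons each, in $O(N)$ time.

As long as more than $N/\log K$ elements are open, we perform a round as follows.

*A round.* Let $M$ be the total weight of the open elements, and set $\delta=1/(4K^2)$ and $R=128K^5$. We draw $R$ open elements independently, with probabilities $w_i/M$. This is done by sorting $R$ random points of $[0,M)$ and scanning the box.

For this round only, we give each open element the weight $M/R$ times the number of times it was drawn. For $\alpha_s\le j\le\beta_s$, let $Q_s(j)$ be the value of $P_s(j)-P_s(\alpha_s)$ under these modified weights. It is an unbiased estimate, and its random part is the mean of $R$ independent variables with values in $[-M,M]$. By Hoeffding's inequality [10], its error exceeds $\delta M$ with probability at most

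$$2e^{-R\delta^2/2}=2e^{-4K}\le2n^{-4}.$$

The round is *accurate* if all these errors, for all $s$ and $j$, are at most $\delta M$.

Let $\alpha'_s$ and $\beta'_s$ be the first and the last position $j$ in the window with $Q_s(j)\le\min Q_s+2\delta M$. The new windows are given by

$$\alpha_s:=\max_{r\le s}\alpha'_r,\qquad\beta_s:=\min_{r\ge s}\beta'_r.$$

We abort the attempt if a window becomes empty or if the new open weight exceeds $M/K$.

*Accurate rounds do not abort.* Suppose that the old windows contain the cuts and that the round is accurate. Then $\alpha'_s\le c_s\le\beta'_s$. Since the $c_s$ are nondecreasing, the new windows contain them too. Moreover,

$$P_s(\alpha'_s)\le P_s(c_s)+4\delta M\quad\text{and}\quad P_s(\beta'_s)\le P_s(c_s)+4\delta M. \tag{6}$$

Consider the elements with $t_s<a_i<t_{s+1}$ that are open after the round. They belong to both $t_s$ and $t_{s+1}$, so they satisfy $\alpha'_{s+1}<i\le\beta'_s$. If there are any, apply (2) with $t=t_s$, $t'=t_{s+1}$, $j=\alpha'_{s+1}$ and $j'=\beta'_s$. By (6), both terms on the left are at most $4\delta M$. Hence these elements weigh at most $4\delta M$ in total. Summing over $s$ bounds the new open weight by $4K\delta M=M/K$.

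*A round takes $O(N)$ time.* We partition $(\lambda,\rho]$ into $O(R)$ blocks of length at most $\lceil N/K\rceil$. All old window endpoints are block boundaries, and each drawn element forms a block by itself.

In every other block, the modified increments are the same for all thresholds to which the block belongs: the open elements have weight zero, and the other keys lie outside the range of these thresholds. One summary per block therefore suffices, and one scan computes them all.

For each $s$, we find $\min Q_s$ and the blocks containing $\alpha'_s$ and $\beta'_s$ in $O(R)$ time. Then we scan these two blocks. The total time is $O(N+KR)=O(N)$, since $N>K^6$.

*The number of rounds.* Initially $M\le N\max_iw_i$. After $\lceil\log_KU\rceil+1$ completed rounds, $M\le(N/K)\min_iw_i$, so at most $N/K$ elements are open and the loop has ended. There are also at most $n$ rounds, because every completed round makes the set of open elements smaller. Thus an inaccurate round occurs with probability at most $n\cdot K(n+1)\cdot2n^{-4}<1/4$.

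*Finishing.* We partition $(\lambda,\rho]$ at the window endpoints and apply Lemma 6 to each block, with the thresholds to which it belongs. The keys counted by $\mu$ in that lemma are those of the open elements, and there are at most $N/\log K$ of them overall. So in $O(N+K^2)=O(N)$ time we obtain, for every $s$, the exact minimizer $\gamma_s$ of $P_s$ in its window. If all rounds were accurate, then $\gamma_s=c_s$.

*Verification.* Put $\gamma_0=\lambda$ and $\gamma_{k+1}=\rho$. We check that the $\gamma_s$ are nondecreasing and that $\gamma_s$ minimizes $P_s$ on $[\gamma_{s-1},\gamma_{s+1}]$ for $s=1,\dots,k$. This takes $O(N)$ time, and the true cuts pass the check.

Conversely, suppose that the check is passed. We show by downward induction that $\gamma_s$ minimizes $P_s$ on $[\gamma_s,\rho]$. For $s=k$ this was checked. For $s<k$ and $j>\gamma_{s+1}$, equation (2) and the induction hypothesis give

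$$P_s(j)-P_s(\gamma_{s+1})\ge P_{s+1}(j)-P_{s+1}(\gamma_{s+1})\ge0,$$

and $P_s(\gamma_{s+1})\ge P_s(\gamma_s)$ was checked. The range $[\lambda,\gamma_s]$ is symmetric. Hence $\gamma_s=c_s$.

Finally, we count the active elements of the new boxes. The attempt succeeds if the check is passed and no count exceeds $m/\sqrt K$. This has probability at least $1/2$. Every attempt takes $O(N(1+\log_KU))$ time and $O(K^6)$ words. ◀

## 9 The Regression Algorithm and Its Runtime Analysis

Algorithm 2 starts with the box that has $u=(\min_ia_i)^-$, $v=(\max_ia_i)^+$, $\lambda=0$ and $\rho=n$.

**Algorithm 2:** Weighted isotonic $L_1$ regression in small space.
```
procedure Solve(box):
    count the active elements;
    if the box is not large then
        scan it, freezing the inactive keys and condensing;
        solve the resulting list by Proposition 5;
        output z_{λ+1}, ..., z_ρ;
    else
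        deterministic version: divide by Lemma 8 if sparse, else by Lemma 9;
        randomized version:    divide by Lemma 10;
        call Solve for the new boxes, from left to right;
```

The list that is built for a box that is not large has the true cut for $u\le t\le v$. It has the cut $\lambda$ for $t<u$ and the cut $\rho$ for $t>v$. By (3), its solution agrees with $z$ on the box. Such a box takes $O(N)$ time and $O(K^6)$ words.

Neither $N$ nor $m$ increases from a box to its parts. Of any two consecutive divisions along a recursion path, at least one reduces $N$ or $m$ by a factor of at least $\sqrt K$. The recursion depth is therefore $O(\log_Kn)=O(\log_Sn)$.

The boxes at one depth have total length at most $n$. So each depth costs $O(n\log\log K)$ time in the deterministic version, and $O(n(1+\log_KU))$ expected time in the randomized version. The stack holds $O(K\log K)$ waiting boxes per depth, and the total workspace is $O(K^6)=O(S)$.

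▶ **Theorem 11.** *Let $\log^6n\le S\le n$. Algorithm 2 solves the weighted isotonic $L_1$ regression problem with read-only input, write-only output and $O(S)$ words of workspace.*

(a) *For arbitrary positive weights, the deterministic version takes $O(n\log_Sn\cdot\log\log S)=o(n\log n)$ time.*

(b) *The randomized version is always correct and takes $O(n\log_Sn\cdot(1+\log_SU))$ expected time.*

*In particular, for every fixed $\varepsilon>0$, $O(n^\varepsilon)$ words suffice for $O(n\log\log n)$ deterministic time. If $U\le n^{O(1)}$, they suffice for $O(n)$ expected time.*

## 10 Unweighted Regression

For unit weights, Theorem 11b gives $O(n\log_Sn)$ expected time. Already in this case, linear time requires polynomial workspace. Chan [5] proved that every comparison-based randomized algorithm that finds the median of a read-only array with $B>\log n$ bits of workspace needs $\Omega(n\log\log_Bn)$ expected time.

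▶ **Corollary 12.** *Chan's bound also holds for comparison-based algorithms for unweighted isotonic $L_1$ regression with read-only input and write-only output. Thus, in this model, $O(n)$ expected time is possible with $n^\varepsilon$ bits for every fixed $\varepsilon>0$, and it is impossible with $n^{o(1)}$ bits.*

**Proof.** Let $k$ be odd, and take $k$ distinct numbers. Put $k$ copies of their maximum in front and $k$ copies of their minimum behind. After one scan, access to this padded sequence can be simulated with $O(\log k)$ bits.

Let $\tau$ lie strictly between the minimum and the maximum and differ from all the numbers. Let $D$ be the number of original numbers above $\tau$ minus the number below $\tau$. With $\eta=0$, the function $P_\tau$ is positive on $[1,2k]$ and then decreases to $P_\tau(3k)=D\ne0$. Its unique minimizer is $0$ if $D>0$, and $3k$ if $D<0$.

By (4), the only optimal regression is the constant sequence whose value is the median. This proves the lower bound. The upper bound is Theorem 11b with a smaller $\varepsilon$. ◀

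## 11 Other Error Measures: Quantile Regression

Suppose that $z_i<a_i$ costs $w_i'(a_i-z_i)$ and that $z_i>a_i$ costs $w_i''(z_i-a_i)$, where $w_i',w_i''>0$. We use the list with

$$w_i=\frac{w_i'+w_i''}2,\qquad d_i=\frac{w_i'-w_i''}2-\eta.$$

Equation (4) holds for the new error measure, with $w_i''$ in the sum under the integral, and Lemma 1c follows as before. The later arguments do not use the real parts of the $d_i$. Hence Theorem 11 carries over, with $U$ defined by these $w_i$.

## 12 Other Algorithms

Ahuja and Orlin [2] reached $O(n\log n)$ time by scaling, Stout [14] by pooling adjacent violators with mergeable trees, and Rote [13] by dynamic programming. These algorithms store linear-size arrays or data structures.

The description of the solution by thresholds in Lemma 1 is well known; see Hochbaum and Queyranne [9] and the partitioning method of Stout [15]. Equation (2) is a Monge property, as in matrix searching [1]. Partitioning at one random threshold at a time already gives $O(n\log n)$ expected time with little more than a recursion stack. So saving space alone is easy. The contribution of Theorem 11 is to save time as well, and we know of no earlier trade-off of this kind for isotonic regression.

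The closest recent result is the heap evaluation theorem of Berendsohn, Gorbachev and Kozma [3], who also credit independent work of M. Görgens. For unit weights and linear workspace, Proposition 5 is essentially a combination of their theorem with Rote's algorithm. We use Proposition 5 only as the base case of the recursion.

Selection from read-only memory, which is a special case of our problem by Section 10, was studied by Munro and Paterson [12], Frederickson [8], Chan [5], and Elmasry, Juhl, Katajainen and Satti [6]. Narrowing a search range by a random sample, as in Section 8, goes back to the selection algorithm of Floyd and Rivest [7].

### 12.1 Comparison

**Simplicity.** Rote's algorithm is far simpler than ours, and it is the better choice when the data fit into memory. We have not optimized the constants or the exponent $6$.

**Incremental computation.** The algorithms of [13, 14] also solve the problem for all prefixes of the input, and ours does not. This is unavoidable in $o(n\log n)$ comparisons, because prefix regression can be used for sorting [14].

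**Remaining gaps.** Our linear bound with $n^\varepsilon$ words needs both randomization and a polynomial weight ratio. We do not know whether the factor $\log\log n$ can be removed for arbitrary weights. For unit weights and small $S$, a gap remains between $\Omega(n\log\log_Sn)$ and $O(n\log_Sn)$.
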